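# MINIMUM ENERGY CONTROL OF THE HEAT EQUATION FROM AN INEXACT MODEL: LOGARITHMIC STABILITY, AND EXPONENTIAL COMPLEXITY ON AN ANNULUS

Claude

*Autonomous unpublished manuscript*

## Abstract

The control of least $L^2$ norm that brings a heat equation to rest at a given time is studied as a function of the potential in the equation. For distributed control, and for flux control on the wall of a cavity, an error $\delta$ in the potential changes this control by at most $C(\log 1/\delta)^{-1/2}$. That order is attained on a plane annulus controlled through a sufficiently small inner circle, by smooth perturbations of the zero potential, for all radial initial states outside a proper closed subspace. In the same setting, every deterministic algorithm using $n$ linear measurements of a $C^k$ potential has worst case error at least $c(\log n)^{-1/2}$. Accuracy $\epsilon$ therefore requires $\exp(c/\epsilon^2)$ measurements. The constant-penalty projection algorithm of Owens and Jones attains the optimal order.

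## 1. Introduction

A minimum energy control problem asks for $u_\infty$ with

$$\|u_\infty\|^2=\min\{\|u\|^2 : Lu=b\}, \tag{1}$$

where $L$ maps the control to the terminal state. Owens and Jones (1977) solved (1) by successive projections with a constant terminal penalty. Each of their iterates solves a neighbouring problem exactly, and they expected such a solution to be a useful substitute for $u_\infty$. This expectation underlies any numerical treatment of (1), since $L$ and $b$ come from a model of finite accuracy. The present paper asks how accurate that model must be when the plant is a heat equation and the target is zero.

Particular methods are known to have difficulty with this problem. The standard one is terminal penalization (Glowinski and Lions, 1994; Boyer, 2013), whose ill-conditioning was documented by Münch and Zuazua (2010). Micu and Zuazua (2011) showed in one dimension that polynomial convergence rates fail for Tikhonov regularization, and Kwon (2026) obtained rates under source conditions. These results take the model as exact and leave room for a better method. For perturbed potentials, Yu (2014) proved convergence in a related time optimal problem.

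It is shown here that, in two dimensions, the difficulty can lie in the problem itself. Theorem 1 bounds the change in the control by $C(\log1/\delta)^{-1/2}$, where $\delta$ is the error in the potential. Theorem 2, the main result, shows that this order is attained on an annulus with a small controlled inner circle, for generic radial initial states. The systems involved are uniformly null controllable, so no loss of controllability is responsible. Theorem 3 deduces that in this setting no deterministic method based on linear measurements of the potential converges algebraically over a ball of $C^k$. By contrast, the same control depends on radial potentials in a Lipschitz manner (section 4.2).

The proof couples the radial motion, very weakly, to modes that the actuator can scarcely reach. These modes must also come to rest. This forces the Laplace transform of the radial motion nearly to vanish at their eigenvalues, and the extra zeros act as a time delay. Such whispering gallery modes were used by Laurent and Léautaud (2021) to bound control costs from below. Infinite products of the kind used in finite form below are classical in parabolic moment problems (Fattorini and Russell, 1971). Potentials with rapid angular oscillation appear in the instability theorem of Mandache (2001) for an inverse problem.

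## 2. Problem Formulation

Let $\Omega_1\subset\mathbb R^d$ be a bounded, connected, smooth domain, and let $\omega$ be a nonempty smooth open set with closure in $\Omega_1$. Two configurations are considered:

- **(I)** $\Omega=\Omega_1$ and $y_t=\Delta y+ay+1_\omega u$, with $U=L^2(\omega)$;
- **(II)** $\Omega=\Omega_1\setminus\bar\omega$ and $y_t=\Delta y+ay$, with $\partial_\nu y=u$ on $\partial\omega$ and $U=L^2(\partial\omega)$.

In both, $y=0$ on $\partial\Omega_1$ and $y(0)=y_0$. The potential $a=a(x)$ is real, with $\|a\|_\infty\le1$. The norms of $L^2(\Omega)$ and $U$ are written $|\cdot|$, and that of $L^2(0,T;U)$ is written $\|\cdot\|$. Throughout, $T>0$ is fixed and $|y_0|\le1$.

Put $W=\{\varphi\in H^1(\Omega):\varphi=0\text{ on }\partial\Omega_1\}$. Let $A_a=\Delta+a$ be the self-adjoint operator with form domain $W$, and let $B^*:W\to U$ be restriction to $\omega$ or to $\partial\omega$. The system is $y_t=A_ay+Bu$. Its solution is bounded in $C([0,T];L^2)\cap L^2(0,T;W)$ by $C(|y_0|+\|u\|)$. The minimum energy problem is

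$$V_a(T)=\|u_a\|^2=\min\{\|u\|^2: y(T)=0\}. \tag{2}$$

The following result of Fernández-Cara and Zuazua (2000) is used. In configuration (I), with any bounded potential $q$, a state of unit norm can be brought to zero in time $\tau$ by a control of norm at most

$$\exp\{C(\Omega_1,\omega)\,(1+\tau^{-1}+\tau\|q\|_\infty+\|q\|_\infty^{2/3})\}. \tag{3}$$

Configuration (II) reduces to (I). Let the state evolve freely for time $\tau/2$, extend it to $H^1_0(\Omega_1)$, extend $a$ by zero, and apply (3). The resulting solution lies in $L^2(H^2)$, and its normal derivative on $\partial\omega$ is the required control. In both configurations, therefore, the control norm for $\tau\le1$ is at most $e^{\kappa/\tau}$, with $\kappa$ independent of $a$.

Write $[u,f]=\int_0^T\langle u(T-s),f(s)\rangle\,ds$, and for a function $\Phi(s)$ put

$$J_T(\Phi)=2\langle y_0,\Phi(T)\rangle-\int_0^T|B^*\Phi|^2ds .$$

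If $\varphi(s)=e^{sA_a}p$, then

$$\langle y(T),p\rangle=\langle y_0,\varphi(T)\rangle+[u,B^*\varphi]. \tag{4}$$

It follows that $J_T(\varphi)\le V_a(T)$, and that $|\varphi(\tau)|\le e^{\kappa/\tau}\|B^*\varphi\|_{L^2(0,\tau;U)}$ for $\tau\le1$.

Let $Lu$ be the terminal state reached from $y_0=0$. Define $p_\varepsilon=(LL^*+\varepsilon)^{-1}e^{TA_a}y_0$ and $\varphi_\varepsilon(s)=e^{sA_a}p_\varepsilon$. The control $u^\varepsilon(T-s)=-B^*\varphi_\varepsilon(s)$ minimizes $\|u\|^2+\varepsilon^{-1}|y(T)|^2$. Its terminal state is $\varepsilon p_\varepsilon$, and the minimum value $V^\varepsilon$ satisfies

$$V^\varepsilon=\langle y_0,\varphi_\varepsilon(T)\rangle=\|u^\varepsilon\|^2+\varepsilon|p_\varepsilon|^2\le V_a(T),\qquad J_T(\varphi_\varepsilon)\ge V^\varepsilon . \tag{5}$$

As usual for Tikhonov regularization, $u^\varepsilon\to u_a$ and $V^\varepsilon\to V_a(T)$ as $\varepsilon\to0$. Set

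$$\Lambda_\varepsilon=|B^*\varphi_\varepsilon(T)|^2-2\langle y_0,A_a\varphi_\varepsilon(T)\rangle .$$

**Lemma 1**

*The following hold with constants independent of $a$ and $y_0$.*

*(i) $\Lambda=\lim_{\varepsilon\to0}\Lambda_\varepsilon$ exists and is a bounded nonnegative quadratic form in $y_0$. It is positive if $y_0$ is an eigenfunction of $A_a$ with negative eigenvalue. Moreover*

$$V_a(T+\tau)\ge V_a(T)-\Lambda\tau-C\tau^2,\qquad 0\le\tau\le1. \tag{6}$$

*(ii) If a control $u$ gives $|y(T)|\le\delta\le\frac12$, then $\|u\|^2\ge V_a(T)-C/\log(1/\delta)$. If also $\|u\|^2\le V_a(T)+\gamma$, then $\|u-u_a\|^2\le2\gamma+C/\log(1/\delta)$.*

**Proof**

Let $s_0=\min(1,T/4)$. The observability inequality following (4) shows that $\varphi_\varepsilon(s_0)$ is bounded and converges as $\varepsilon\to0$. By parabolic smoothing, the same holds in $W$ for every derivative of $\varphi_\varepsilon$ on $[T/3,T+1]$. Hence $\Lambda$ exists and is a bounded quadratic form. Taylor's formula gives

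$$V_a(T+\tau)\ge J_{T+\tau}(\varphi_\varepsilon)\ge V^\varepsilon-\Lambda_\varepsilon\tau-C\tau^2,$$

and (6) follows in the limit. As $V_a$ is nonincreasing, $\Lambda\ge0$. If $A_ay_0=-\mu y_0\ne0$ with $\mu>0$, then (5) gives $\Lambda\ge2\mu V_a(T)>0$.

For (ii), follow $u$ by a null control of duration $\tau$. This gives $V_a(T+\tau)\le\|u\|^2+e^{2\kappa/\tau}\delta^2$. Choose $\tau=2\kappa/\log(1/\delta)$ and use (6). If this $\tau$ exceeds one, the claim is trivial. For the last assertion, apply the first to $(u+u_a)/2$ and use the parallelogram law.

Q.E.D.

**Theorem 1**

*In configuration (I) or (II), if $\|a\|_\infty,\|\tilde a\|_\infty\le1$ and $\|a-\tilde a\|_\infty\le\delta\le\frac12$, then*

$$|V_a(T)-V_{\tilde a}(T)|+\|u_a-u_{\tilde a}\|^2\le \frac{C}{\log(1/\delta)} . \tag{7}$$

**Proof**

By Duhamel's formula, $u_{\tilde a}$ leaves a terminal state of norm at most $C\delta$ when applied to the system with potential $a$. The same is true with the roles exchanged. For small $\delta$, both estimates now follow from Lemma 1(ii). For other $\delta$ they follow from the uniform bound on $V_a(T)$.

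Q.E.D.

For the rest of the section take configuration (II) on the annulus

$$\Omega=\{x\in\mathbb R^2:\ r<|x|<1\},$$

with polar coordinates $(\rho,\theta)$ and control on the circle $\rho=r$. The form $\Lambda$ now refers to $a=0$. By Lemma 1, the radial states with $\Lambda=0$ form a proper closed subspace of the radial states, and this subspace contains no eigenfunction.

For $a=0$, a radial state of unit norm can be brought to zero in time $\tau\le1$ by a control of norm at most

$$C_re^{\kappa_0/\tau},\qquad \kappa_0\text{ independent of } r. \tag{8}$$

Indeed, $z=\sqrt\rho\,y$ satisfies $z_t=z_{\rho\rho}+z/(4\rho^2)$ on $(r,1)$. Apply the extension argument above with the fixed sets $\Omega_1=(-1,1)$ and $\omega=(-\frac12,-\frac14)$. The potential depends on $r$, but it does not enter the coefficient of $1/\tau$ in (3).

Define the absolute constants

$$K=60\kappa_0+8,\qquad r_0=\tfrac18e^{-6K-26}.$$

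Fix a nonzero smooth function $g_0$ with $0\le g_0\le1$ and support in $(0,\frac1{10})$. For an integer $N$, put $\eta=e^{-KN}$ and $g(\rho)=g_0(N(1-\rho))$. The perturbations to be considered are

$$a=\eta\,g(\rho)\sum_{i=1}^m\alpha_i\{\cos 3iN\theta+\cos(3i+1)N\theta\},\qquad \sum_{i=1}^m|\alpha_i|=\tfrac12,\quad 1\le m\le e^N. \tag{9}$$

They satisfy $\|a\|_\infty\le\eta$ and $\|a\|_{C^k}\le C_k\,\eta\,(mN)^k$. Below, $N$ is large, and constants may depend on $r,T,y_0$ but not on $N,m,\alpha$.

The function $\sqrt xJ_N(x)$, with $J_N$ the Bessel function, solves $w''+(1-(N^2-\frac14)/x^2)w=0$. On $[5N/4,3N/2]$ the coefficient lies between $9/25$ and $1$. By Sturm comparison, this interval contains $M=\lfloor N/25\rfloor$ zeros $\sqrt{\lambda_1}<\dots<\sqrt{\lambda_M}$, with gaps exceeding $\pi$. The next lemma shows that (9) forces the radial motion nearly to vanish at these frequencies.

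**Lemma 2**

*Let $r\le r_0$, let $y_0$ be radial, and let $y$ be the trajectory of $u_a$ for the potential (9). For each $j$, the angular mean $\bar Y$ of*

$$Y=Y_j=\int_0^Te^{-\lambda_js}\,y(T-s)\,ds$$

*satisfies $|\bar Y|\le Ce^{4N}\eta$.*

**Proof**

Write $\lambda=\lambda_j$, so that $N^2\le\lambda\le9N^2/4$. Since $y(T)=0$,

$$(\Delta+\lambda+a)Y=-e^{-\lambda T}y_0\ \text{ in }\Omega,\qquad Y=0\text{ for }\rho=1,\qquad |Y|\le C. \tag{10}$$

Let $I$ denote the ring $1-\frac1{10N}\le\rho\le1$, which contains the support of $a$. Fix a smooth $\chi(\rho)$ with values in $[0,1]$, vanishing near $r$ and equal to one on $[2r,1]$. Put

$$\mathcal L_l=\partial_\rho^2+\rho^{-1}\partial_\rho+\lambda-l^2N^2/\rho^2 .$$

*Step 1: the nonradial part.* By uniqueness of $u_a$, the trajectory is invariant under rotation through $2\pi/N$. Hence $y^\perp=y-\bar y$ contains only angular frequencies $\ge N$. It vanishes at $t=0$ and solves the heat equation with source $(ay)^\perp$, whose norm is at most $C\eta$. With $w=\chi\rho^{N/2}$,

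$$\tfrac12\tfrac{d}{dt}|wy^\perp|^2+|\nabla(wy^\perp)|^2=|w'y^\perp|^2+\langle w(ay)^\perp,wy^\perp\rangle .$$

The gradient term is at least $N^2|wy^\perp/\rho|^2$, whereas

$$|w'y^\perp|^2\le\tfrac14N^2|wy^\perp/\rho|^2+CN^2(2r)^N .$$

Since $N^2(2r)^N\le\eta^2$, this gives $|wy^\perp(t)|\le C\eta$. On $I$ we have $w\ge\frac12$, so

$$\|Y-\bar Y\|_{L^2(I)}\le C\eta. \tag{11}$$

*Step 2: the radial part.* Let $R$ solve $\mathcal L_0R=0$ with $R(1)=0$ and $R'(1)=-1$. If $\mathcal L_0Z=F$, then $E=(Z'^2+\lambda Z^2)^{1/2}$ satisfies $|E'|\le E/r+|F|$. By (10), $|\mathcal L_0\bar Y|\le C\eta$ for large $N$. Hence, with $c_*=-\bar Y'(1)$,

$$\sup|R|\le C,\qquad \sup|\bar Y-c_*R|\le C\eta. \tag{12}$$

It remains to bound $c_*$.

*Step 3: a test function.* Let $\zeta_1$ be the multiple of $J_N(\sqrt\lambda\rho)$ with $\zeta_1'(1)=-1$. Then $\mathcal L_1\zeta_1=0$ and $\zeta_1(1)=0$. In the variable $N(1-\rho)$, the equations for $R$ and $\zeta_1$ have coefficients bounded by $3$ on $I$. Consequently

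$$\tfrac12(1-\rho)\le R,\ \zeta_1\le2(1-\rho),\qquad |\zeta_1'|\le2\qquad\text{on } I. \tag{13}$$

Gronwall's inequality for $|\zeta_1|+|\zeta_1'|/N$ on $[\frac14,1]$ gives $|\zeta_1(\frac14)|\le e^{12N}$.

For $l\ge2$, let $\zeta_l$ solve $-\mathcal L_l\zeta_l=g\zeta_1$ on $(0,1)$, with $\zeta_l(1)=0$ and $\zeta_l$ regular at the origin. Here $l^2N^2/\rho^2-\lambda\ge1$, so the problem is coercive. The maximum principle gives $0\le\zeta_l\le1$.

For every $l\ge1$ and $\rho\le\frac14$,

$$(\rho\partial_\rho)^2\zeta_l=(l^2N^2-\lambda\rho^2)\zeta_l,$$

with coefficient between $l^2N^2/4$ and $l^2N^2$. Comparison with $\rho^{lN/2}$, followed by one integration, yields

$$|\zeta_l|\le e^{12N}(4\rho)^{lN/2},\qquad|\rho\zeta_l'|\le2lNe^{12N}(4\rho)^{lN/2}.$$

By the choice of $r_0$, it follows that

$$|\zeta_l|+|\zeta_l'|\le C\eta^3\quad\text{on }[r,2r],\text{ uniformly in } l. \tag{14}$$

Write $a=g\sum_la_l\cos lN\theta$. Thus $a_{3i}=a_{3i+1}=\eta\alpha_i$ for $1\le i\le m$, and the other $a_l$ vanish. Put $\beta_l=\frac12(a_{l-1}+a_{l+1})$ for $l\ge2$, and define

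$$\Psi_0=\zeta_1\cos N\theta,\qquad\Psi_1=\sum_{l\ge2}\beta_l\zeta_l\cos lN\theta .$$

Then $(\Delta+\lambda)\Psi_0=0$ and $(\Delta+\lambda)\Psi_1=-a\Psi_0$. Also $\sup|\Psi_1|\le\sum|\beta_l|\le\eta$.

The function $\Psi=\chi(\Psi_0+\Psi_1)$ vanishes on the outer circle and near the inner one, and it is orthogonal to $y_0$. By (14), $(\Delta+\lambda+a)\Psi=a\Psi_1+O(\eta^3)$. Green's identity and (10) therefore give $|\int_\Omega Ya\Psi_1|\le C\eta^3$. Since $a\Psi_1$ is supported in $I$ and bounded by $\eta^2$, (11) and (12) imply

$$\Big|c_*\int_\Omega R\,a\Psi_1\Big|\le C\eta^3. \tag{15}$$

*Step 4: the integral in (15) has no cancellation.* Put $\gamma_l=\int gR\zeta_l\,\rho\,d\rho$. The pattern of the coefficients $a_l$ gives

$$\int_\Omega R\,a\Psi_1=\pi\sum_la_l\beta_l\gamma_l=\frac{\pi\eta^2}{2}\sum_{i=1}^m\alpha_i^2(\gamma_{3i}+\gamma_{3i+1}).$$

Let $f=g\zeta_1$, and use the inner product of $L^2(\rho\,d\rho)$. By (13), $R\ge\zeta_1/4$ on $I$, while $\langle f,f\rangle\ge cN^{-3}$ and $\langle f,-\mathcal L_lf\rangle\le Cl^2N^{-1}$. The Cauchy–Schwarz inequality for the positive operator $-\mathcal L_l$ gives

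$$\gamma_l\ge\tfrac14\langle f,(-\mathcal L_l)^{-1}f\rangle\ge\frac{\langle f,f\rangle^2}{4\langle f,-\mathcal L_lf\rangle}\ge\frac{c}{l^2N^5}.$$

As $\sum\alpha_i^2\ge1/(4m)$, the integral is at least $c\eta^2m^{-3}N^{-5}\ge c\eta^2e^{-4N}$. Hence $|c_*|\le Ce^{4N}\eta$ by (15), and (12) completes the proof.

Q.E.D.

**Theorem 2**

*Consider flux control on the inner circle of the annulus, with $0<r\le r_0$. Let $T>0$, and let $y_0$ be radial with $\Lambda>0$. There is an $N_0$ such that, for every $N\ge N_0$ and every potential of the form (9),*

$$V_a(T)-V_0(T)\ge\frac{\Lambda}{70N},\qquad\|u_a-u_0\|^2\ge\frac{\Lambda}{625N}. \tag{16}$$

*In particular, both estimates in (7) are of the best possible order, even if $\delta$ is measured in any fixed $C^k$ norm.*

**Proof**

*Step 1: an adjoint solution for $a=0$.* Put $\tau=1/(60N)$ and $\varepsilon=(C_re^{\kappa_0/\tau})^{-2}$. Let $p=p_\varepsilon$ and $\varphi=\varphi_\varepsilon$ refer to the unperturbed system. Both are radial, and (5) gives $|p|\le Ce^{60\kappa_0N}$. Following $u^\varepsilon$ by the control in (8) shows that $V_0(T+\tau)\le V^\varepsilon$. By (6),

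$$V^\varepsilon\ge V_0(T)-\frac{\Lambda}{60N}-O(N^{-2}). \tag{17}$$

*Step 2: an all-pass filter.* Define

$$\Theta(z)=\prod_{j=1}^M\frac{\lambda_j-z}{\lambda_j+z}=(-1)^M+\sum_{j=1}^M\frac{c_j}{z+\lambda_j},\qquad \tau_N=2\sum_{j=1}^M\frac1{\lambda_j}.$$

For large $N$ we have $1/(30N)\le\tau_N\le1/N$. The spacing of the zeros gives $(\lambda_i+\lambda_j)/|\lambda_i-\lambda_j|\le N/|i-j|$. Hence

$$|c_j|\le\frac{2\lambda_jN^{M-1}}{(j-1)!\,(M-j)!}\le2\lambda_je^{2N},\qquad\sum_j|c_j|\le e^{3N}.$$

Let $h(s)=\sum_jc_je^{-\lambda_js}$ for $s>0$, and $h(s)=0$ otherwise. The operator $\mathcal Ff=(-1)^Mf+h*f$ is causal. It is unitary on $L^2(\mathbb R)$, also for functions with values in a Hilbert space, because its Fourier multiplier is

$$\Theta(i\xi)=\exp\Big(-2i\sum_j\arctan(\xi/\lambda_j)\Big).$$

This formula also gives

$$|\Theta(i\xi)-1+i\tau_N\xi|\le\tau_N^2\xi^2\qquad(\xi\in\mathbb R). \tag{18}$$

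Extend $\varphi$ by zero to $s<0$ and put $\Phi=\mathcal F\varphi$. For $s>0$,

$$\Phi'=A_0\Phi+h(s)\,p .$$

Since $A_0$ is negative definite, $\varphi$ and $\Phi$ have norm at most $C|p|$ in $L^2(0,\infty;W)$.

*Step 3: $\Phi$ is almost an adjoint solution for the perturbed system.* Let $y$ be the trajectory of $u_a$. Integrating the derivative of $\langle y(t),\Phi(T-t)\rangle$ over $[0,T]$ gives

$$\langle y_0,\Phi(T)\rangle+[u_a,B^*\Phi]=\sum_jc_j\langle Y_j,p\rangle-\int_0^T\langle ay(T-s),\Phi(s)\rangle\,ds .$$

As $p$ is radial, Lemma 2 bounds the right side by $Ce^{7N}\eta|p|$. This is $O(e^{-N})$ by the choice of $K$. Completing the square yields

$$V_a(T)\ge J_T(\Phi)-O(e^{-N}). \tag{19}$$

*Step 4: the filter increases $J_T$.* Take a fixed smooth function $\beta(s)$, equal to zero for $s\le T/3$ and to one for $s\ge T/2$. As in the proof of Lemma 1, and because $e^{sA_0}$ decays exponentially, $\beta\varphi$ is bounded in $H^3(\mathbb R;W)$ independently of $N$. By (18),

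$$\mathcal F(\beta\varphi)=\beta\varphi-\tau_N(\beta\varphi)'+O(N^{-2})\quad\text{in }H^1(\mathbb R;W).$$

For $s\ge T$, the $W$ norm of $\mathcal F((1-\beta)\varphi)(s)$ is at most $Ce^{3N}e^{-N^2(s-T/2)}|p|$. Therefore

$$\Phi=\varphi-\tau_N\varphi'+O(N^{-2}), \tag{20}$$

both in $W$ at $s=T$ and in $L^2(T,\infty;W)$. It follows that

$$\int_T^\infty|B^*\Phi|^2ds=\int_T^\infty|B^*\varphi|^2ds+\tau_N|B^*\varphi(T)|^2+O(N^{-2}).$$

Now $\mathcal F$ is causal and unitary, so $B^*\Phi$ and $B^*\varphi$ have the same norm in $L^2(0,\infty;U)$. Subtracting, and using (20) at $s=T$, gives

$$J_T(\Phi)=J_T(\varphi)+\tau_N\Lambda_\varepsilon+O(N^{-2}).$$

Combine this with (5), (17) and (19). Since $\Lambda_\varepsilon\to\Lambda>0$,

$$V_a(T)-V_0(T)\ge\frac{\Lambda}{60N}-o(1/N). \tag{21}$$

This proves the first part of (16).

*Step 5: the controls.* Apply (4) for the unperturbed system, treating $ay$ as a source where it occurs. With (5), this gives $\langle u_0,u^\varepsilon\rangle=V^\varepsilon$ and $\langle u_a,u^\varepsilon\rangle=V^\varepsilon+O(\eta|p|)$. By (21) and (17), for large $N$,

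$$\|u_a-u^\varepsilon\|^2-\|u_0-u^\varepsilon\|^2\ge\frac{\Lambda}{70N},\qquad\|u_0-u^\varepsilon\|^2\le V_0(T)-V^\varepsilon\le\frac\Lambda{50N}.$$

The triangle inequality now gives

$$\|u_a-u_0\|\ge\Big(\sqrt{\tfrac1{70}+\tfrac1{50}}-\sqrt{\tfrac1{50}}\Big)\sqrt{\Lambda/N}\ \ge\ \tfrac1{25}\sqrt{\Lambda/N}.$$

Finally, take $m=1$ in (9). Then $\|a\|_{C^k}\le C_kN^ke^{-KN}\le e^{-N}$ for large $N$, which proves the last assertion.

Q.E.D.

In the setting of Theorem 2, each further correct digit in the control requires, in the worst case, about one hundred times as many correct digits in the model. The lower bound has been proved only for this geometry and for radial initial states. No lower bound is claimed for configuration (I), and no attempt has been made to optimize $r_0$.

## 3. Illustrative Applications

### 3.1 The Complexity of Minimum Energy Control

Suppose that the geometry, $T$ and $y_0$ are known exactly, and that $a$ is known to lie in the unit ball of $C^k(\bar\Omega)$, with $k\ge1$. An algorithm evaluates $n$ linear functionals of $a$, each chosen in the light of the earlier values. It then returns a control by an arbitrary deterministic rule. Point values, Fourier coefficients and the exact integrals in a Galerkin matrix are all functionals of this kind.

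Let $e_n$ be the infimum, over all such algorithms, of the worst case error in $u_a$. Define $e_n'$ in the same way for the number $V_a(T)$.

**Theorem 3**

*Under the assumptions of Theorem 2 there are constants $c,C>0$ such that, for $n\ge2$,*

$$\frac{c}{\sqrt{\log n}}\le e_n\le\frac{C}{\sqrt{\log n}},\qquad\frac c{\log n}\le e_n'\le\frac C{\log n}. \tag{22}$$

**Proof**

Values of $a$ at $n$ suitably spread points give a piecewise constant $\tilde a$ with $\|\tilde a\|_\infty\le1$ and $\|a-\tilde a\|_\infty\le Cn^{-1/2}$. Theorem 1 gives the upper bounds.

The lower bounds use the standard argument of indistinguishable data (Traub, Wasilkowski and Woźniakowski, 1988). Since $e_n$ and $e_n'$ are nonincreasing, $n$ may be taken large. Run the algorithm on $a=0$ and record the $n$ functionals that it selects. Take $m=n+1$ and $N=\lceil k\log m\rceil$ in (9). The $n$ functionals impose $n$ homogeneous linear conditions on $\alpha\in\mathbb R^{n+1}$, so they all vanish on some potential $a$ of the form (9). Since $K\ge8$,

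$$\|a\|_{C^k}\le C_km^{-8k}(mN)^k\le1 .$$

The algorithm returns the same answer for this $a$ as for zero. One of its two errors is therefore at least half the corresponding difference in (16).

Q.E.D.

Thus the number of measurements needed for a small control error $\epsilon$ lies between $\exp(c/\epsilon^2)$ and $\exp(C/\epsilon^2)$. Additional finite smoothness of the potential changes only the constants.

### 3.2 Successive Projection with a Constant Penalty

Let $\tilde a$ be a model with $\|\tilde a\|_\infty\le1$ and $\|a-\tilde a\|_\infty\le\delta\le\frac12$, in either configuration. Fix a terminal weight $\mu>0$. With unit extrapolation factors, the algorithm of Owens and Jones (1977, section 3.5) starts from $u^{(0)}=0$ and takes $u^{(j)}$ to minimize

$$\mu|y(T)|^2+\|u-u^{(j-1)}\|^2$$

subject to the model equations. Let $L$ be the control-to-state map of the model. Then $y(T)=L(u-u_{\tilde a})$, and so

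$$u^{(j)}=\{I-(I+\mu L^*L)^{-j}\}\,u_{\tilde a}.$$

The spectral theorem gives $\|u^{(j)}\|\le\|u_{\tilde a}\|$ and $\mu|y(T)|^2\le\|u_{\tilde a}\|^2/j$. By Lemma 1(ii) and Theorem 1,

$$\|u^{(j)}-u_a\|^2\le\frac C{\log j}+\frac C{\log(1/\delta)},\qquad j\ge2. \tag{23}$$

With the model of section 3.1 and $j=n$, this is the optimal order in (22). In the setting of Theorem 3, no choice of extrapolation factors or weights, and no other deterministic algorithm, obtains a better worst case order from $n$ linear measurements.

## 4. Illustrative Examples

### 4.1 A Weakly Coupled Second Order Plant

The mechanism of Theorem 2 can be seen for a single hidden mode in

$$\dot x_1=-x_1+v,\qquad\dot x_2=-\lambda x_2+\eta x_1+\gamma w,\qquad x(0)=(1,0).$$

Here $\lambda>1$, $\gamma>0$, and the energy is $\int_0^T(v^2+w^2)\,dt$. For $\eta=0$ the minimum energy $V$ satisfies $e^{2T}V\to2$ as $T\to\infty$. For $\eta\ne0$ put $\varrho=\gamma(\lambda-1)/\eta$. The condition $x(T)=0$ becomes

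$$\int_0^Te^{-s}v(T-s)\,ds=-e^{-T},\qquad\int_0^Te^{-\lambda s}(v-\varrho w)(T-s)\,ds=-e^{-\lambda T}.$$

Inverting the Gram matrix of these two constraints gives

$$\lim_{T\to\infty}e^{2T}V=2\Big(1-\frac{4\lambda}{(1+\lambda)^2(1+\varrho^2)}\Big)^{-1}.$$

Once $|\eta|\gg\gamma\lambda$, the energy has risen by a factor close to $(\lambda+1)^2/(\lambda-1)^2\approx1+4/\lambda$, however small $\eta$ may be. On the annulus the number of such modes is of order $N$. Each has $\lambda$ of order $N^2$ and an exponentially small $\gamma$, and together they produce the increase of order $1/N$ in (16).

### 4.2 Radial Errors in the Potential

Let $a$ and $\tilde a$ be continuous radial potentials on the annulus, bounded by one, with $\delta=\|a-\tilde a\|_\infty$. Let $y_0$ be radial. Then

$$\|u_a-u_{\tilde a}\|\le C\delta. \tag{24}$$

To prove this, note that the optimal controls are radial, so only radial controls need be considered. With $x=1-\rho$ and $z=\sqrt\rho\,y$, the system becomes $z_t=z_{xx}+q_az$, where $q_a=a+1/(4\rho^2)$ and $z(t,0)=0$. The control is a fixed combination of $z_x$ and $z$ at $x=1-r$.

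The classical transformation operator (Marchenko, 1986, chapter 1) has the form

$$\mathcal T_az(x)=z(x)+\int_0^xK_a(x,\xi)z(\xi)\,d\xi$$

and satisfies $(\partial_x^2+q_a)\mathcal T_az=\mathcal T_az''$ when $z(0)=0$. The successive approximations that construct the kernel give $\|K_a-K_{\tilde a}\|_{C^1}\le C\delta$. Thus $\mathcal T_{\tilde a}\mathcal T_a^{-1}$ maps trajectories for $a$ that end at zero to trajectories for $\tilde a$ that end at zero. It changes the initial state by $O(\delta|y_0|)$ and the control by $O(\delta(|y_0|+\|u\|))$. The change in the initial state can be corrected by a control of the same order.

It follows that $u_a$ is within $C\delta$ of a null control for $\tilde a$. Let $\mathcal N_a$ be the space of radial controls that take zero to zero. Taking $y_0=0$ and exchanging the potentials shows that each unit vector of $\mathcal N_{\tilde a}$ is within $C\delta$ of $\mathcal N_a$. Since $u_a\perp\mathcal N_a$, the projection of $u_a$ on $\mathcal N_{\tilde a}$ has norm $O(\delta)$. Finally, $u_{\tilde a}$ is the projection on $\mathcal N_{\tilde a}^\perp$ of any radial null control for $\tilde a$, and (24) follows.

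A rotationally symmetric computation therefore gives no warning of the instability in Theorem 2.
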